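\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Lv}{\mathcal{L}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\title{Limits of Penalty-Independent Smoothness in Box-Constrained
Bilevel Optimization: Counting Kinks along a Segment}
\author{Claude}
\date{Autonomous unpublished manuscript}

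\begin{document}
\maketitle

\begin{abstract}
Value-function penalty methods replace a bilevel problem by a differentiable
function $F_\gamma$, and their step sizes depend on how its smoothness scales with
the penalty constant $\gamma$. A recent analysis asserts that $F_\gamma$ is
$\Oc(1)$-smooth when the lower level is strongly convex over a fixed convex set.
This fails for a single sign constraint, and we ask how much of it can be
recovered. We count the intervals into which a unit segment must be cut so that the
derivative of $F_\gamma$ along the segment varies by at most $\epsilon$ on each.
Under $\Oc(1)$-smoothness the count would be $\Oc(1/\epsilon)$. Over planar
polyhedra, its worst case grows linearly in $\gamma$. Over boxes with sides of
length at least one, we prove that it is at most
$(M\kappa/\epsilon)^{\Oc(\kappa^{3/2}\log\kappa)}$, in every dimension, for every
$\gamma\ge2M\kappa$, and without strict complementarity. Here $\kappa\ge2$ bounds
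the lower-level condition number, and $M$ bounds the usual Lipschitz, smoothness and
Hessian-Lipschitz constants. We then show that the exponent is optimal up to the
logarithm. For large $\kappa$, we construct problems with an affine upper level and
a quadratic lower level over an orthant whose count is at least
$\epsilon^{-\Omega(\kappa^{3/2})}$ for all sufficiently large $\gamma$. For such
boxes, the same exponents bound, from above and below, the worst-case probability
that the penalty gradient misses the hypergradient at a random point when $\gamma$
is large.

\medskip\noindent\textbf{Keywords} Bilevel optimization $\cdot$ Penalty methods
$\cdot$ Lower bounds $\cdot$ Parametric quadratic programming

\noindent\textbf{Mathematics Subject Classification} 90C26 $\cdot$ 90C31 $\cdot$
90C33 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

Many bilevel optimization (BLO) models place bounds on the lower-level variable,
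such as nonnegative weights or capacity limits. We study the problem
\begin{equation}\label{eq:blo}
\min_{x\in\R^{d_x}}\ \phi(x):=f(x,y_g^*(x)),\qquad\text{where}\quad
y_g^*(x):=\arg\min_{y\in\Y}g(x,y).
\end{equation}
The upper-level (UL) objective $f$ and the lower-level (LL) objective $g$ are smooth,
$g(x,\cdot)$ is strongly convex with condition number at most $\kappa$, and
$\Y\subseteq\R^{d_y}$ is closed and convex. A change of active constraints can
create a kink in $\phi$. Penalty methods \citep{shen2023,kwon2024} therefore work
with the differentiable surrogate
\begin{equation}\label{eq:F}
F_\gamma(x):=\min_{y\in\Y}\{f(x,y)+\gamma g(x,y)\}-\gamma\min_{y\in\Y}g(x,y).
\end{equation}

The direct estimate of the smoothness constant of $F_\gamma$ is $\Oc(\gamma)$. When
$\Y=\R^{d_y}$, the curvatures of the two terms in \eqref{eq:F} nearly cancel and the
constant is $\Oc(1)$ \citep{chen2024}. \citet[Theorem~1]{jiang2025} assert the same
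for every closed convex $\Y$, and deduce that step sizes can be chosen independently
of $\gamma$. The assertion cannot hold in this generality, because $F_\gamma$
converges uniformly to $\phi$ and $\phi$ may have a kink (Example~\ref{ex:one}).

One kink is a mild obstruction. It leaves open the possibility that $F_\gamma$ is
well behaved away from a few exceptional places. On the other hand, even a quadratic
program can pass through exponentially many active sets along a line
\citep{gartner2012,mairal2012}. We therefore ask how many \emph{significant} kinks
there can be. Restrict $F_\gamma$ to a segment of unit length, and let
$N_\epsilon(F_\gamma)$ be the least number of intervals into which the segment can
be cut so that the derivative varies by at most $\epsilon$ on each. An $L$-smooth
function has $N_\epsilon\le\lceil L/\epsilon\rceil$. A bound on
$N_\epsilon(F_\gamma)$ that is free of $\gamma$ is thus a weak form of
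$\Oc(1)$-smoothness that tolerates isolated kinks. For box constraints we show that
such a bound exists, that it is also free of the number of constraints, and that its
optimal exponent is $\kappa^{3/2}$ up to a logarithmic factor.

\subsection{Main contributions}

Our results are listed below and compared with earlier estimates in
Table~\ref{tab:comparison}.

\textsf{\textbf{C1)} An upper bound independent of the penalty and the dimension.}
Let $\Y$ be a box with sides of length at least one, and let $M$ bound the
regularity constants in Assumption~\ref{ass:obj}. For all $\gamma\ge2M\kappa$,
Theorem~\ref{thm:upper} gives
$N_\epsilon(F_\gamma)\le(M\kappa/\epsilon)^{\Oc(\kappa^{3/2}\log\kappa)}$. The
objectives need not be quadratic, and strict complementarity is not required. Some
restriction on $\Y$ is necessary, since for each large $\gamma$ there is a planar
polyhedron with $N_{1/4}(F_\gamma)=\Omega(\gamma)$ (Example~\ref{ex:polygon}).

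\textsf{\textbf{C2)} A lower bound that matches the exponent up to $\log\kappa$.}
For large $\kappa$ and $\epsilon\le1/2$, Theorem~\ref{thm:lower} constructs a problem
with $d_x=1$, affine $f$, quadratic $g$ and $\Y$ an orthant. Its hyper-objective
$\phi$ is $1$-Lipschitz and has $\epsilon^{-\Omega(\kappa^{3/2})}$ kinks of size at
least $\epsilon$. The count passes to $F_\gamma$ for all sufficiently large $\gamma$.

\textsf{\textbf{C3)} Consequences for penalty gradients and step lengths.}
In the setting of C1, the gradients of $F_\gamma$ and $\phi$ at a random point of a
unit cube differ by more than $\epsilon$ in some coordinate with probability at most
$d_x\gamma^{-1}(M\kappa/\epsilon)^{\Oc(\kappa^{3/2}\log\kappa)}$. Along a fixed
segment, the linear model of $F_\gamma$ is accurate at most points over a step length
that is independent of $\gamma$. In both bounds the exponent is optimal up to
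$\log\kappa$ (Sec.~\ref{sec:conseq}).

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
\hline\hline
\textbf{LL feasible set} & \textbf{Worst-case $N_\epsilon(F_\gamma)$} & \textbf{Source}\\
\hline\hline
$\R^{d_y}$ & $\Oc(1/\epsilon)$ & \citet{chen2024}\\
\hline
closed convex & $\Oc(\gamma/\epsilon)$ & \citet{shen2023,kwon2024}\\
closed convex & $\Oc(1/\epsilon)$ (asserted; does not hold) & \citet{jiang2025}\\
planar polyhedron & $\Omega(\gamma)$ at $\epsilon=1/4$ & Example~\ref{ex:polygon}\\
\hline
box, sides $\ge1$ & at most $(M\kappa/\epsilon)^{\Oc(\kappa^{3/2}\log\kappa)}$ & \textbf{Theorem~\ref{thm:upper}}\\
orthant & at least $\epsilon^{-\Omega(\kappa^{3/2})}$ ($\kappa,\gamma$ large) & \textbf{Theorem~\ref{thm:lower}}\\
\hline\hline
\end{tabular}
\caption{Kink counts on a unit segment. The first three rows translate smoothness
estimates into counts and suppress factors that depend on $M$ and $\kappa$.}
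\label{tab:comparison}
\end{table}

\subsection{Prior art}

\noindent\textbf{Penalty functions under LL constraints.}
\citet{kwon2024} compare $\nabla F_\gamma$ with $\nabla\phi$ under linear
independence and strict complementarity. The coupled-constraint results of
\citet{jiang2025} also assume strict complementarity, and our examples do not
address them. \citet{jiang2026} show that these two conditions, imposed at every $x$,
force the active set to be constant. Without strict complementarity,
\citet{kornowski2024} obtain Goldstein stationarity guarantees for linear
constraints. \citet{yang2026} show that penalty directions can be wrong even where
$\phi$ is smooth, and they control the bias of the \emph{mean} direction after a
random perturbation. Corollary~\ref{cor:upper} controls the direction at the sampled
point itself.

\noindent\textbf{Complexity of solution paths.}
The closest counting results concern parametric quadratic programs. Support vector
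machine and Lasso paths can have exponentially many linear pieces
\citep{gartner2012,mairal2012}. Those results count all breakpoints as a function of
the dimension, without fixing the size of a kink or the condition number. Far fewer
pieces suffice to approximate a path in objective value
\citep{giesen2012,mairal2012}, but such approximations do not control derivatives.
Qualitatively, solution maps over boxes remain directionally differentiable in
infinite dimensions \citep{mignot1976,haraux1977}. For a scalar function, the effect
of one nonlinear superposition on the variation of the derivative is studied by
\citet{bourdaud2006}. We know of no published bound on $N_\epsilon(\phi)$, or on
$\sup_\gamma N_\epsilon(F_\gamma)$, that is independent of the number of constraints.

\noindent\textbf{Borrowed techniques.}
The upper bound uses Hilbert's inequality as in the study of triangular truncation
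\citep{kwapien1970}, and the standard derivation of a Carleson embedding from Doob's
inequality. It counts the leaves of a tree through its rank \citep{ehrenfeucht1989},
and it counts bad scales in the spirit of \citet{cheeger2013}. The lower bound uses
the Cayley transform of a monotone relation \citep{minty1962}, the construction of a
contraction from an inequality between quadratic forms \citep{douglas1966}, and the
composition of sawtooth maps \citep{telgarsky2016}.

\subsection{Notations and general preliminaries}

The symbol $\|\cdot\|$ is the Euclidean or spectral norm. The operations $|u|$,
$u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$ act coordinatewise. The letters $c$ and $C$
denote positive absolute constants that may change from line to line.

\begin{definition}[Oscillation and kink count]\label{def:count}
Let $\varphi$ be a scalar or vector Lipschitz function on an interval $P$. A
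\emph{slope} of $\varphi$ on $P$ is a difference quotient between two points of $P$,
or a derivative at an interior point of $P$. The \emph{oscillation}
$\osc(\varphi;P)$ is the diameter of the set of slopes. The \emph{kink count}
$N_\epsilon(\varphi)$ is the least number of closed intervals of oscillation at most
$\epsilon$ into which $[0,1]$ can be cut.
\end{definition}

A function of $x\in\R^{d_x}$ is first restricted to a unit segment
$t\mapsto x_0+td$, where $\|d\|=1$ and $t\in[0,1]$. An interval of oscillation larger
than $\epsilon$ must contain a cut point in its interior. Hence
\begin{equation}\label{eq:packing}
\text{at most $N_\epsilon(\varphi)$ non-overlapping subintervals of $[0,1]$ have
oscillation larger than $\epsilon$.}
\end{equation}

\begin{lemma}[Hilbert's inequality, \citealp{hardy1952}]\label{lem:hilbert}
For finite sequences of vectors $a_j$ and $b_k$ in a Euclidean space,
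$\big|\sum_{j\ne k}\ip{a_j}{b_k}/(k-j)\big|
\le\pi(\sum_j\|a_j\|^2)^{1/2}(\sum_k\|b_k\|^2)^{1/2}$.
\end{lemma}
The vector form follows from the scalar form by summing over coordinates and applying
the Cauchy--Schwarz inequality.

\begin{lemma}[Doob's inequality, \citealp{durrett2019}]\label{lem:doob}
For a square-integrable random variable $Z$ and a finite filtration
$(\mathcal F_k)$, we have $\E\max_k(\E[Z\mid\mathcal F_k])^2\le4\E Z^2$.
\end{lemma}

\section{Preliminaries of the Penalty Reformulation}

This section states our assumptions, writes $F_\gamma$ as an average of
hyper-objectives, and gives two elementary examples. We fix $\kappa\ge2$ and $M\ge1$.

\begin{assumption}[Objectives]\label{ass:obj}
The functions $f$ and $g$ are twice continuously differentiable. On
$\R^{d_x}\times\Y$, (1) $\kappa^{-1}I\preceq\nabla_{yy}g\preceq I$,
(2) $\|\nabla_yf\|\le M$, and (3) $\nabla^2f$ and $\nabla^2g$ have norm at most $M$
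and are $M$-Lipschitz in $(x,y)$.
\end{assumption}

\begin{assumption}[Constraints]\label{ass:box}
The set $\Y$ is a product of closed intervals, possibly unbounded, each of length at
least one.
\end{assumption}

The upper bound in Assumption~\ref{ass:obj}(1) is a normalization of $g$.
Assumption~\ref{ass:box} covers orthants, unit cubes and free coordinates. For
$\sigma\ge0$, write
\[
g_\sigma:=g+\sigma f,\qquad y_\sigma(x):=\arg\min_{y\in\Y}g_\sigma(x,y),\qquad
\phi_\sigma(x):=f(x,y_\sigma(x)),
\]
so that $\phi_0=\phi$. The following facts are standard.

\begin{lemma}\label{lem:basic}
Suppose Assumption~\ref{ass:obj} holds, $\Y$ is nonempty, closed and convex, and
$\gamma\ge2M\kappa$. For $\sigma\in[0,1/\gamma]$, we have
$(2\kappa)^{-1}I\preceq\nabla_{yy}g_\sigma\preceq2I$, and $y_\sigma$ is
$4M\kappa$-Lipschitz. Moreover, $F_\gamma$ is continuously differentiable, and
\begin{equation}\label{eq:average}
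F_\gamma=\gamma\int_0^{1/\gamma}\phi_\sigma\,d\sigma,\qquad
0\le\phi-F_\gamma\le\frac{M^2\kappa}{2\gamma}.
\end{equation}
\end{lemma}
\begin{proof}
The Hessian bounds follow from $\sigma M\le1/(2\kappa)$. Adding the variational
inequalities of two solutions gives
$\|y_\sigma(x)-y_{\sigma'}(x')\|\le2\kappa(2M\|x-x'\|+M|\sigma-\sigma'|)$. By the
envelope theorem, $\min_{y\in\Y}g_\sigma(x,y)$ is continuously differentiable in
$(x,\sigma)$, with $\sigma$-derivative $\phi_\sigma(x)$. This gives the integral
formula. Substituting $y_g^*(x)$ in \eqref{eq:F} gives $F_\gamma\le\phi$. Lipschitz
continuity of $f(x,\cdot)$ and strong convexity give
$\phi-F_\gamma\le\max_{s\ge0}\{Ms-\gamma s^2/(2\kappa)\}$.
\end{proof}

\begin{example}[One constraint]\label{ex:one}
Let $f(x,y)=y$, $g(x,y)=\frac12(y-x)^2$ and $\Y=[0,\infty)$. Then
$F_\gamma'(x)=\min\{1,(\gamma x)_+\}$, so the smoothness constant of $F_\gamma$ is
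exactly $\gamma$. This problem satisfies the hypotheses of
\citet[Theorem~1]{jiang2025}. It is essentially the example in Fig.~1 of that paper.
\end{example}

\begin{example}[A planar polyhedron]\label{ex:polygon}
Let $\gamma\ge64$ and $k=\lfloor\gamma/16\rfloor$. Take $f(x,y)=y_1$,
$g(x,y)=\frac12\|y-(x,-1)\|^2$, and
\[
\Y=\{y\in\R^2:y_2\ge\chi(y_1)\},\qquad
\chi(s)=\max_{j=0,\dots,k}\Big\{\frac{js}{k}-\frac{j^2}{2k^2}\Big\}.
\]
The value $s=\phi(x)$ is characterized by $x-s\in(1+\chi(s))\,\partial\chi(s)$. For
each $1\le j\le k/4$, the function $\phi$ equals $(j-\frac12)/k$ on an interval of
length at least $1/k$, and then rises by $1/k$ over an interval of length at most
$2/k$. All these intervals lie in $[0,1]$. The last step in the proof of
Lemma~\ref{lem:basic} gives $0\le\phi-F_\gamma\le1/(2\gamma)\le1/(32k)$. The
difference quotients of $F_\gamma$ across the two intervals are therefore at most
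$1/32$ and at least $31/64$, respectively. By \eqref{eq:packing},
$N_{1/4}(F_\gamma)\ge\lfloor k/4\rfloor=\Omega(\gamma)$.
\end{example}

\section{A Dimension-Free Upper Bound under Box Constraints}\label{sec:upper}

In this section, we show that the behavior in Example~\ref{ex:polygon} cannot occur
over a box with a fixed condition number, however large the dimension is.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumptions~\ref{ass:obj} and~\ref{ass:box} hold and $\gamma\ge2M\kappa$. On
every unit segment and for every $\epsilon\in(0,1]$,
\[
\max\{N_\epsilon(F_\gamma),\,N_\epsilon(\phi)\}\le
\Big(\frac{M\kappa}{\epsilon}\Big)^{C\kappa^{3/2}\log\kappa}.
\]
\end{theorem}

\textbf{Technical challenges.}
Kinks can be arbitrarily close together, so an estimate that integrates over the
segment does not count them. We instead rule out two spatial arrangements.
Significant kinks cannot form a well-separated binary tree of depth
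$C\kappa\log\kappa$ (Sec.~\ref{sec:tree}). They also cannot occupy more than
$\exp(C\sqrt\kappa\log\kappa)$ scales around any one point (Sec.~\ref{sec:scales}). A
covering argument then bounds their number by roughly the second quantity raised to
the power of the first (Sec.~\ref{sec:cover}).

\subsection{Complementary paths}

The following definition abstracts an LL solution together with its multiplier. For
$\xi=(p,q)\in\R^n\times\R^n$, write $\B(\xi):=\ip pq$ and $\xi_i:=(p_i,q_i)\in\R^2$.
For an index set $S$, write $\xi_S:=(\xi_i)_{i\in S}$.

\begin{definition}[$(K,\eta)$-path]
A Lipschitz map $\psi=(y,w):I\to\R^n_+\times\R^n_+$ on a compact interval $I$ is a
\emph{$(K,\eta)$-path} if $y_iw_i\equiv0$ for all $i$, and any two of its slopes
satisfy
\begin{equation}\label{eq:passive}
\|\xi-\tilde\xi\|^2\le K\,\B(\xi-\tilde\xi)+\eta^2.
\end{equation}
\end{definition}

This property is preserved by restricting to a subinterval, by reversing time, and by
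exchanging $y_i$ with $w_i$ for any $i$. We abbreviate $\osc(\psi;P)$ to $\osc(P)$.

\begin{lemma}\label{lem:facts}
Every $(K,\eta)$-path has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item At an interior point of differentiability, each $i$ satisfies $y_i=y_i'=0$ or
$w_i=w_i'=0$.
\item Every slope $(p,q)$ satisfies $p_iq_i\le0$ for all $i$.
\item Every slope $\xi$ satisfies $|\B(\xi)|\le\frac12\osc(I)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
A nonnegative function has zero derivative at an interior zero, which gives (a).
Part (b) follows from
$(y_i(t)-y_i(s))(w_i(t)-w_i(s))=-y_i(t)w_i(s)-y_i(s)w_i(t)$. For (c), a difference
quotient $\xi$ is the mean of $\psi'$ over an interval. Since $\B(\psi')=0$ by (a),
the mean of $\B(\psi'-\xi)$ over that interval equals $-\B(\xi)$. Now use
$|\B(\cdot)|\le\frac12\|\cdot\|^2$.
\end{proof}

Theorem~\ref{thm:upper} will follow by iterating the next statement.

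\begin{proposition}[Oscillation decay]\label{prop:decay}
There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$ be an
integer, let $\lambda:=K^{-10}$, and let $\omega>0$. If $\psi$ is a
$(K,\lambda\omega)$-path on $I$ with $\osc(I)\le\omega$, then $I$ can be cut into at
most $\exp(CK^3\log^2K)$ intervals of oscillation at most $\omega/K$.
\end{proposition}

Dividing $\psi$ by $\omega$, we assume $\omega=1$ until the proposition is proved.
Thus $\osc(I)\le1$ and \eqref{eq:passive} holds with $\eta=\lambda$.

\begin{definition}[Rank]
An interval $P\subseteq I$ is \emph{calm} if $\osc(P)\le1/K$. Two intervals are
\emph{separated} if the length of each is at most $\lambda$ times the distance
between them. A closed interval \emph{has rank $0$} if it is not calm. It \emph{has
rank $j+1$} if it contains two separated intervals that have rank $j$.
\end{definition}

Here ``rank $j$'' means rank at least $j$. A calm interval has no rank.

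\subsection{Kinks cannot form a deep binary tree}\label{sec:tree}

\begin{lemma}\label{lem:tree}
There is an integer $J\le CK^2\log K$ such that $I$ does not have rank $J$.
\end{lemma}
\begin{proof}
Put $J_1=10^4K^2$ and $J=2+J_1(\lceil2\log_2K\rceil+3)$, and suppose $I$ has rank $J$.
Unfolding the definition gives non-calm intervals $I_v$ indexed by binary strings of
length at most $J$. The children $I_{v0},I_{v1}\subseteq I_v$ are separated, and
$I_{v0}$ is on the left.

Call a coordinate $i$ \emph{live} on $P$ if $\psi_i(t)=0$ for some $t\in P$, and let
$\Lv(P)$ be the set of live coordinates. If $i$ is not live, then $y_i-w_i$ has
constant sign on $P$, so one of $y_i,w_i$ vanishes on all of $P$. Such a coordinate
contributes nothing to $\B(\xi-\tilde\xi)$ for slopes on $P$. Define
\[
E(P):=\sup\|\psi'(t)_{\Lv(P)}\|,
\]
where $t$ ranges over the interior points of $P$ at which $\psi$ is differentiable.

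\emph{Step 1: $E(I_v)\ge K^{-2}$ for every $v$.} By \eqref{eq:passive}, we have
$K^{-2}<\osc(I_v)^2\le2KE(I_v)^2+\lambda^2$, and the claim follows.

\emph{Step 2: $E(I_{01})\le4$.} Let $P=I_{01}$, and let $3P$ be the concentric
interval of triple length. By separation, $3P\subseteq I$. Fix a slope $\bar\xi$ on
$I$. Let $\varphi$ be $y_i$ or $w_i$ for some $i\in\Lv(P)$, and let $\bar\varphi$ be
the corresponding entry of $\bar\xi$. The function $\varphi$ vanishes at some
$t\in P$ and is nonnegative at $t\pm|P|$. Hence
$|\bar\varphi|\,|P|\le\int_{3P}|\varphi'-\bar\varphi|$. Minkowski's inequality and
$\osc(I)\le1$ give $\|\bar\xi_{\Lv(P)}\|\le3$, and so $E(P)\le4$.

\emph{Step 3: every node $P$ with $J_1$ levels below it has a descendant $P'$, $J_1$
levels down, with $E(P')\le E(P)/2$.} Write $E=E(P)$, regard these descendants as the
leaves of a tree rooted at $P$, and suppose the claim fails. In each leaf $P'$,
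choose a derivative $\zeta$ with $\|\zeta_{\Lv(P')}\|>E/2$. Choosing the leaf
uniformly at random makes $\zeta$ a random vector. For a node $v$, let $\pi_v$ be the
probability that the leaf descends from $v$, and let $\E_v$ be the expectation
conditional on this event.

At an internal node $v$, split $\Lv(I_v)$ into the set $S_v$ of coordinates that are
live on both children and the set $X_v$ of the remaining ones. Define
\[
R_v^2:=\sum_{i\in X_v}(\E_v\|\zeta_i\|)^2 .
\]
Fix $i$. Each $v$ with $i\in X_v$ has a child, of probability $\pi_v/2$, on which $i$
is not live. These children have disjoint sets of leaves, because $i$ is not live on
any of their descendants. Lemma~\ref{lem:doob} therefore gives
$\sum_{v:\,i\in X_v}\pi_v(\E_v\|\zeta_i\|)^2\le8\,\E\|\zeta_i\|^2$. Summing over
$i\in\Lv(P)$ yields $\sum_v\pi_vR_v^2\le8E^2$. The probabilities of the internal
nodes sum to $J_1$, so we can fix an internal node $v$ with $R_v^2\le8E^2/J_1$.

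Let $\xi$ be the difference quotient across the gap between $I_{v0}$ and $I_{v1}$, and
put $\Delta^2:=\E_v\|\zeta-\xi\|^2$. For $i\in S_v$, the norm of $\psi_i$ at either
end of the gap is at most the integral of $\|\psi_i'\|$ over the adjacent child. For
every $i$, we also have $\|\xi_i\|\le\E_v\|\zeta_i\|+\E_v\|\zeta_i-\xi_i\|$. Together
with Minkowski's inequality and separation, these two facts give
\begin{equation}\label{eq:gap}
\|\xi_{S_v}\|\le2\lambda E,\qquad \|\xi_{X_v}\|\le R_v+\Delta .
\end{equation}
By Lemma~\ref{lem:facts}(b),
$\B(\zeta-\xi)\le\sum_{i\in\Lv(I_v)}\|\zeta_i\|\|\xi_i\|$. Taking $\E_v$ in
\eqref{eq:passive} and using \eqref{eq:gap}, we obtain
\[
\Delta^2\le K\big(2\lambda E^2+R_v(R_v+\Delta)\big)+\lambda^2 .
\]
Young's inequality, the choice of $v$ and Step 1 now give
\[
\Delta^2\le(K^2+2K)R_v^2+4K\lambda E^2+2\lambda^2\le E^2/400 .
\]
Every leaf $P'$ below $v$ has $\Lv(P')\subseteq\Lv(I_v)$. Hence
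\[
E/2<\E_v\|\zeta_{\Lv(I_v)}\|\le\Delta+\|\xi_{\Lv(I_v)}\|
\le2\Delta+R_v+2\lambda E<E/2,
\]
a contradiction. This proves Step 3.

Starting at $I_{01}$ and applying Step 3 a total of $\lceil2\log_2K\rceil+3$ times
produces a node with $E<K^{-2}$. This contradicts Step 1.
\end{proof}

\subsection{Kinks cannot occupy many scales around one point}\label{sec:scales}

A \emph{window} about $t_0$ is an interval contained in
$\{t:\lambda R\le|t-t_0|\le R\}$ for some $R>0$.

\begin{lemma}\label{lem:scales}
For every $t_0\in I$, the interval $I$ can be cut into at most $\exp(CK\log K)$
intervals, each of which is calm or is a window about $t_0$.
\end{lemma}
\begin{proof}
By time reversal it suffices to treat the part of $I$ to the right of $t_0$, and we
take $t_0=0$. Exchanging $y_i$ with $w_i$ where necessary, we assume $y(0)=0$. Put
$b:=w(0)\ge0$ and
\[
\xi(t)=(p(t),q(t)):=\Big(\frac{y(t)}t,\frac{w(t)-b}t\Big),\qquad t>0 .
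\]
Then
\begin{equation}\label{eq:secant}
p(t)\ge0,\qquad q(t)\ge-b/t,\qquad q_i(t)=-b_i/t\ \text{ whenever }p_i(t)>0 .
\end{equation}

\emph{Step 1: halving the diameter of $\xi$.} Suppose $\xi$ has diameter at most $D$
on $(s_0,s_1]$, where $s_0\ge0$ and $D\ge K^{-3}$. Set $t_1=s_1$. Given $t_j$, let
$t_{j+1}$ be the largest $t\in(s_0,\lambda t_j]$ with $\|\xi(t)-\xi(t_j)\|\ge D/4$,
and stop if there is none. We claim that the process stops after at most $e^{CK}$
steps.

Suppose it produces $t_1,\dots,t_m$. Write $\xi^j=(p^j,q^j)=\xi(t_j)$ and
$e^j=(q^j)_-$. For $j<k$, \eqref{eq:secant} gives $\ip{p^k}{q^k-q^j}\le0$ and
$\ip{p^j}{q^j}\le0$. Consequently
\begin{equation}\label{eq:forward}
\B(\xi^j-\xi^k)=\ip{p^j}{q^j-q^k}+\ip{p^k}{q^k-q^j}\le\ip{p^j}{e^k}.
\end{equation}
The inner product in the opposite order is small. Indeed, \eqref{eq:secant} and
Lemma~\ref{lem:facts}(c) give, again for $j<k$,
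\begin{equation}\label{eq:backward}
0\le\ip{p^k}{e^j}\le\frac{\ip{p^k}{b}}{t_j}=-\frac{t_k}{t_j}\,\B(\xi^k)\le\lambda .
\end{equation}
For $1<j,k<m$, define $G_{jk}:=\ip{p^j-p^m}{e^k-e^1}$. By \eqref{eq:backward}, we
have $|G_{jk}-\ip{p^j}{e^k}|\le2\lambda$. Combining this with \eqref{eq:passive},
\eqref{eq:forward} and \eqref{eq:backward} gives
\[
\|\xi^j-\xi^k\|^2\le K(G_{jk}-G_{kj})+5K\lambda+\lambda^2
\le K(G_{jk}-G_{kj})+D^2/K,\qquad 1<j<k<m .
\]
Both vectors in the definition of $G_{jk}$ have norm at most $D$. Dividing by $k-j$,
summing, and applying Lemma~\ref{lem:hilbert}, we get
\begin{equation}\label{eq:hsum}
\sum_{1<j<k<m}\frac{\|\xi^j-\xi^k\|^2}{k-j}\le\pi KmD^2+\frac{D^2}{K}\,m(1+\log m).
\end{equation}
On the other hand, $\|\xi^j-\xi^k\|^2+\|\xi^j-\xi^{k+1}\|^2\ge D^2/32$. For each $j$,
group the terms $k=j+2l-1$ and $k=j+2l$. Each group contributes at least $D^2/(64l)$,
so the left side of \eqref{eq:hsum} is at least $cD^2m\log m$ when $m\ge10$. For
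$K_0$ large, it follows that $\log m\le CK$, as claimed.

The points $t_j$ and $\lambda t_j$ thus cut $(s_0,s_1]$ into at most $e^{CK}$ pieces.
Each piece is a window or is an interval on which $\xi$ has diameter at most $D/2$.
Start from $D=1$ and repeat $\lceil3\log_2K\rceil$ times on the pieces that are not
windows. This leaves at most $\exp(CK\log K)$ pieces, each of which is a window or an
interval on which $\xi$ has diameter at most $K^{-3}$.

\emph{Step 2: from difference quotients to derivatives.} Let $(s_0,s_1]$ be a piece
of the second kind. Its part to the right of $s_1/2$ is a window, so it suffices to
show that the rest is calm. Let $\psi$ be differentiable at $t\in(s_0,s_1/2)$, and
put $S=\{i:y_i(t)>0\}$. By \eqref{eq:secant}, we have $q_i(2t)-q_i(t)\ge b_i/(2t)$
for $i\in S$. Hence $\|b_S\|/t\le2K^{-3}$. By Lemma~\ref{lem:facts}(a), the vector
$y'-y/t$ is supported on $S$ and is orthogonal to $w'-w/t$. Therefore
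\[
\B(\psi'(t)-\xi(t))=\ip{y'(t)-y(t)/t}{b/t}\le2K^{-3}\|\psi'(t)-\xi(t)\| .
\]
Now \eqref{eq:passive} gives $\|\psi'(t)-\xi(t)\|\le2K^{-2}+\lambda$. The oscillation
on $[s_0,s_1/2]$ is thus at most $K^{-3}+4K^{-2}+2\lambda\le1/K$.
\end{proof}

\subsection{Counting the kinks}\label{sec:cover}

With Lemmas~\ref{lem:tree} and~\ref{lem:scales} in hand, we prove the proposition and
then the theorem.

\begin{proof}[Proof of Proposition~\ref{prop:decay}]
We claim that a closed interval $P\subseteq I$ that does not have rank $j+1$ can be
cut into at most $\exp(CK\log K)$ intervals that do not have rank $j$. By
Lemma~\ref{lem:tree}, applying the claim $J\le CK^2\log K$ times cuts $I$ into calm
intervals, and this proves the proposition.

We may assume that $P$ has rank $j$. Let $\ell\ge0$ be the infimum of the lengths of
its subintervals of rank $j$. Choose such subintervals $P_k$ with $|P_k|\to\ell$ and
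with left endpoints converging to some $t_0$. Apply Lemma~\ref{lem:scales} to $P$ and
$t_0$, and cut each window into $2\lambda^{-2}$ equal parts. If $\ell>0$, also add the
cut points that divide $\{t:|t-t_0|\le4\ell/\lambda\}$ into intervals of length
$\ell/2$, including its two endpoints. The number of pieces is still at most
$\exp(CK\log K)$.

A piece that is calm, or shorter than $\ell$, does not have rank $j$. Any other piece
lies at a distance $\delta>0$ from $t_0$ with $\delta\ge4\ell/\lambda$, and it has
length at most $\lambda\delta/2$. For large $k$, its distance from $P_k$ is at least
$\delta/2$, and $|P_k|\le\lambda\delta/2$. It is then separated from $P_k$. It cannot
have rank $j$, since otherwise $P$ would have rank $j+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $K=\lceil\max\{K_0,4\sqrt\kappa\}\rceil$ and $\lambda=K^{-10}$. In this proof, $A$
denotes a quantity of the form $(M\kappa)^C$ that may change from line to line.

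\emph{Step 1: reduction to complementary paths.} Fix $\sigma\in[0,1/\gamma]$. Along
the segment, put
\[
y(t)=y_\sigma(x_0+td),\qquad w(t)=\sqrt\kappa\,\nabla_yg_\sigma(x_0+td,y(t)).
\]
By Lemma~\ref{lem:basic} and the chain rule, both are $A$-Lipschitz and
$w'=H(t)y'+a(t)$ almost everywhere. Here $H$ and $a$ are $A$-Lipschitz, and $H(t)$ is
symmetric with eigenvalues in $[1/(2\sqrt\kappa),2\sqrt\kappa]$.

Consider an interval of length $h\le1$, and let $H$ be the value of $H(t)$ at one of
its points. The difference $(p,q)$ of any two slopes of $(y,w)$ satisfies
$\|(p,q)\|\le A$ and $\|q-Hp\|\le Ah$. The eigenvalue bounds give
$\|p\|^2+\|Hp\|^2\le K\ip p{Hp}$. Hence \eqref{eq:passive} holds with $\eta^2=Ah$. We
take $h=\epsilon^2/A$, with $A$ so large that $\eta\le\lambda\epsilon$ and that $y$
moves by less than one on the interval.

By Assumption~\ref{ass:box}, each $y_i$ then touches at most one of its bounds. If it
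touches its upper bound, replace $(y_i,w_i)$ by $(\max y_i-y_i,\,-w_i)$. Otherwise,
replace it by $(y_i-\min y_i,\,w_i)$. The extrema are taken over the interval. These
changes preserve oscillations and \eqref{eq:passive}. By the optimality conditions,
the new coordinates are nonnegative and complementary, so they form a
$(K,\lambda\epsilon)$-path.

\emph{Step 2: the count for $\phi_\sigma$.} Cut $[0,1]$ into $\lceil1/h\rceil$
intervals of length at most $h$. On each, apply Proposition~\ref{prop:decay}
repeatedly with $\omega=A,A/K,A/K^2,\dots$, as long as $\omega>\epsilon$. There are
at most $1+\log(A/\epsilon)/\log K$ rounds. We obtain at most
$(A/\epsilon)^{CK^3\log K}$ intervals on which $y$ has oscillation at most $\epsilon$.
Since $\phi_\sigma'=\ip{\nabla_xf}{d}+\ip{\nabla_yf}{y'}$, the oscillation of
$\phi_\sigma$ is at most $M\epsilon+Ah\le A\epsilon$ on each of them, and at most $A$
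on $[0,1]$. Rescaling $\epsilon$, we get
\begin{equation}\label{eq:sigma}
N_\epsilon(\phi_\sigma)\le(A/\epsilon)^\vartheta\quad\text{for all }\epsilon\in(0,1],
\qquad \vartheta:=C\kappa^{3/2}\log\kappa\ge1 .
\end{equation}
The case $\sigma=0$ is the claim for $\phi$.

\emph{Step 3: averaging over $\sigma$.} Let $P_1,\dots,P_n\subseteq[0,1]$ be
non-overlapping. Use \eqref{eq:packing}, \eqref{eq:sigma} and the bound on the total
oscillation. After enlarging $A$, for every $s>0$ at most $(A/s)^\vartheta$ of these
intervals have $\osc(\phi_\sigma;P_j)>s$. The $j$th largest oscillation is thus at
most $Aj^{-1/\vartheta}$. By \eqref{eq:average} and Jensen's inequality,
\[
\sum_j\osc(F_\gamma;P_j)^{2\vartheta}
\le\gamma\int_0^{1/\gamma}\sum_j\osc(\phi_\sigma;P_j)^{2\vartheta}\,d\sigma
\le2A^{2\vartheta}.
\]
Since $F_\gamma'$ is continuous, we can cut $[0,1]$ from left to right so that every
interval but the last has oscillation exactly $\epsilon$, and the last has oscillation
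at most $\epsilon$. Hence $N_\epsilon(F_\gamma)\le1+2(A/\epsilon)^{2\vartheta}$.
\end{proof}

\section{A Nearly Matching Lower Bound}\label{sec:lower}

The proof of Theorem~\ref{thm:upper} combines two separate worst cases, which might
seem wasteful. In this section, we construct a problem in which both occur together.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $\kappa_0$ such that the following holds for all
$\kappa\ge\kappa_0$ and $\epsilon\in(0,\frac12]$. There is a problem \eqref{eq:blo}
with $d_x=1$, $\Y=\R_+^{d_y}$, affine $f$ and quadratic $g$, which satisfies
Assumption~\ref{ass:obj} with $M=3$ and has these properties.
\begin{enumerate}[label=(\alph*),nosep]
\item The function $\phi$ is $1$-Lipschitz. There are a number $a\ge\epsilon$ and
$N\ge\epsilon^{-c\kappa^{3/2}}$ distinct points $x_k\in(0,1)$ such that
$\phi(x)=a|x-x_k|$ near each $x_k$.
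\item On $[0,1]$, we have $N_\epsilon(F_\gamma)\ge N$ for all sufficiently large
$\gamma$.
\end{enumerate}
\end{theorem}

Throughout this section, $\kappa\ge400$ and
\[
\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\nu:=\frac{1-\rho^2}{1+\rho^2}=\frac{2\sqrt\kappa}{\kappa+1}\le\frac1{10}.
\]

\subsection{Hyper-objectives that can be composed}

\begin{definition}[Realizable function]
A function $V:\R\to\R$ is \emph{realizable} if there are a map $u:\R\to\R^n$, a square
matrix $W$ with $\|W\|\le1$, and a vector $b$ such that
\begin{equation}\label{eq:real}
\begin{bmatrix}u(x)\\V(x)\end{bmatrix}
=W\begin{bmatrix}\rho|u(x)|\\x\end{bmatrix}+b\qquad\text{for all }x\in\R .
\end{equation}
\end{definition}

Since $\rho<1$, the contraction principle shows that each such pair $(W,b)$
determines $u$ and $V$ uniquely.

\begin{lemma}\label{lem:closure}
The function $x\mapsto\rho|x|$ is realizable. If $V_1$ and $V_2$ are realizable and
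$s>0$, then so are $V_2\circ V_1$ and $x\mapsto sV_1((x-x_0)/s)$.
\end{lemma}
\begin{proof}
For the first function, take $u=x$ and let $W$ exchange the two coordinates. For the
composition, take $u=(u_1,u_2\circ V_1)$. The linear part of \eqref{eq:real} is then
the product of two contractions, which act as
$(\rho|u_1|,\rho|u_2|,x)\mapsto(u_1,\rho|u_2|,V_1)\mapsto(u_1,u_2,V_2)$ up to constant
vectors. For the last function, use $su_1((x-x_0)/s)$, the same matrix, and an
adjusted vector $b$.
\end{proof}

\begin{lemma}\label{lem:qp}
Every realizable $V$ is $1$-Lipschitz. It is the hyper-objective of a problem with
affine $f$, quadratic $g$ and $\Y=\R_+^{2n}$ that satisfies Assumption~\ref{ass:obj}
with $M=3$ and $\|\nabla_{xy}g\|\le\sqrt2$.
\end{lemma}
\begin{proof}
Taking differences in \eqref{eq:real} gives
$\|\Delta u\|^2+|\Delta V|^2\le\rho^2\|\Delta u\|^2+|\Delta x|^2$, so $V$ is
$1$-Lipschitz. Write the first block row of \eqref{eq:real} as $u=U|u|+q(x)$, where
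$\|U\|\le\rho$ and $q$ is affine with $\|q'\|\le1$. The symmetric matrix
\[
Z:=\frac12\begin{bmatrix}U+U^\top&U-U^\top\\U^\top-U&-U-U^\top\end{bmatrix}
\]
maps $(p,p)$ to $(Up,-Up)$ and $(p,-p)$ to $(U^\top p,U^\top p)$. Hence
$\|Z\|\le\rho$. With $\tilde q=(q,-q)$, define
\[
g(x,y):=\kappa^{-1/2}\Big(\tfrac12y^\top(I+Z)^{-1}(I-Z)y-y^\top(I+Z)^{-1}\tilde q(x)\Big).
\]
Since $(1+\rho)/(1-\rho)=\sqrt\kappa$, we have
$\kappa^{-1}I\preceq\nabla_{yy}g\preceq I$ and
$\|\nabla_{xy}g\|\le\sqrt2\,\kappa^{-1/2}/(1-\rho)\le\sqrt2$.

The vectors $y=(u_+,u_-)$ and $w=(u_-,u_+)$ are nonnegative and orthogonal. They
satisfy $y-w=Z(y+w)+\tilde q$, which rearranges to $w=\sqrt\kappa\,\nabla_yg(x,y)$.
These are the optimality conditions over the orthant, so $y=y_g^*(x)$. Finally, $|u|$
is the sum of the two halves of $y$. The last row of \eqref{eq:real} therefore
expresses $V(x)$ as $f(x,y_g^*(x))$ for an affine $f$ with $\|\nabla f\|\le\sqrt2$.
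\end{proof}

\subsection{An almost lossless sawtooth}

\textbf{Technical insight.}
The fold $\rho|x|$ creates two branches and loses a fraction $\Theta(\kappa^{-1/2})$
of the slope. Iterating it gives only an exponent of order $\sqrt\kappa$. We instead
build a map with $2^{\Theta(\sqrt\kappa)}$ rising branches that loses only a fraction
$\Theta(1/\kappa)$ of the slope on them. The large losses are confined to the gaps
between the branches, where later stages do not need the slope. Placing the branches
in a geometric progression allows exponentially many gaps to share this cost.

\begin{lemma}[Sawtooth]\label{lem:saw}
Let $D=\lfloor1/(2\nu)\rfloor$, $m=2^D$ and $r=\sqrt{1-49\nu^2}$. There are a
realizable function $V$, points $0<t_1<\dots<t_m$, and $h>0$ such that
$V(t_j+s)=rs$ for all $j$ and all $|s|\le h$.
\end{lemma}
\begin{proof}
We prescribe the values and derivatives of $u$ at finitely many points, and then find
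a contraction $W$ that fits them. Let $t_0=0$ and $t_j=\Lambda^j$ for $1\le j\le m$,
where $\Lambda$ will be large.

\emph{Step 1: units and their surplus.} A \emph{jet} $z$ is a list of values
$z(t_0),\dots,z(t_m)$ and derivatives $z'(t_1),\dots,z'(t_m)$. For
$\alpha,\beta\in\R^m$, define
\[
\mu z:=\sum_{j=1}^m\alpha_j\frac{z(t_j)-z(t_0)}{t_j}+\sum_{j=1}^m\beta_jz'(t_j).
\]
Write $\alpha(S)=\sum_{j\in S}\alpha_j$ and $\bar\alpha=\sum_j\alpha_j$, and likewise
for $\beta$. A \emph{unit} is a pair of jets $(y,w)$ with nonnegative values such
that, at each $t_j$, all entries of $y$ or all entries of $w$ vanish. Its
\emph{surplus} is the following quadratic form in $(\alpha,\beta)$:
\[
2(\mu y)(\mu w)-\nu\big((\mu y)^2+(\mu w)^2\big).
\]
Scaling both jets by $\sqrt\theta$ multiplies the surplus by $\theta$. We call this
giving the unit weight $\theta$. We use four families of units. Entries that are not
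mentioned are zero.
\begin{enumerate}[label=(U\arabic*),leftmargin=3em]
\item For $S\subseteq\{1,\dots,m\}$, let $y(t_j)=t_j$ on $S$ and $w'(t_j)=-1$ on its
complement $S^c$. Then $\mu y=\alpha(S)$ and $\mu w=-\beta(S^c)$.
\item For $1\le j\le m$, let $y(t_k)=t_j$ for all $k\ne j$, including $k=0$, and let
$w'(t_j)=1$. Then $\mu y=-\alpha_j$ and $\mu w=\beta_j$.
\item Consider a block in the dyadic decomposition of $\{1,\dots,m\}$, with left half
$L$ and right half $R$, and put $\tau=\max_{j\in L}t_j$. Let $y(t_j)=t_j$ on $R$. Let
$w(t_j)=\tau-t_j$ on $L$, and $w(t_j)=\tau$ for $j\notin L\cup R$, including $j=0$.
Then $\mu y=\alpha(R)$ and $\mu w=-\alpha(L)-\sum_{j\in R}\alpha_j\tau/t_j$.
\item For the same block, let $y'(t_j)=1$ on $R$ and $w'(t_j)=-1$ on $L$. Then
$\mu y=\beta(R)$ and $\mu w=-\beta(L)$.
\end{enumerate}
These linear forms depend on $\Lambda$ only through the coefficients
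$\tau/t_j\le1/\Lambda$ in (U3). In Step 2 we compute their limit as
$\Lambda\to\infty$.

\emph{Step 2: the total surplus.} For a uniformly random subset $S$,
\[
4\,\E[\alpha(S)\beta(S^c)]=\bar\alpha\bar\beta-\ip\alpha\beta,\qquad
4\,\E[\alpha(S)^2]=\bar\alpha^2+\|\alpha\|^2,\qquad
4\,\E[\beta(S^c)^2]=\bar\beta^2+\|\beta\|^2 .
\]
In (U1) and (U2), replace $(y,w)$ by $(y/\sqrt{7\nu},\sqrt{7\nu}\,w)$. Give each unit
in (U1) weight $4\cdot2^{-m}$ and each unit in (U2) weight $1$. Their total surplus is
\begin{equation}\label{eq:s12}
-2\bar\alpha\bar\beta-\tfrac17\big(\bar\alpha^2+2\|\alpha\|^2\big)
-7\nu^2\big(\bar\beta^2+2\|\beta\|^2\big).
\end{equation}
A unit in (U3) has limiting surplus
$(1-\nu)(\alpha(L)^2+\alpha(R)^2)-\alpha(L\cup R)^2$. Give weight $\frac67(1-\nu)^k$
to the units whose block has size $m2^{-k}$, for $0\le k<D$. The sum telescopes. Since
$(1-\nu)^D\ge1-\nu D\ge\frac12$, it is
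\begin{equation}\label{eq:s3}
\tfrac67\big((1-\nu)^D\|\alpha\|^2-\bar\alpha^2\big)
\ge\tfrac37\|\alpha\|^2-\tfrac67\bar\alpha^2 .
\end{equation}
In the same way, the units in (U4) with weights $42\nu^2(1-\nu)^k$ have total surplus
at least
\begin{equation}\label{eq:s4}
21\nu^2\|\beta\|^2-42\nu^2\bar\beta^2 .
\end{equation}
Let $\Sigma$ be the total surplus of all four families. Adding
\eqref{eq:s12}--\eqref{eq:s4} gives
\begin{equation}\label{eq:pd}
\Sigma+(\bar\alpha+\bar\beta)^2-r^2\bar\beta^2\ \ge\ \tfrac17\|\alpha\|^2+7\nu^2\|\beta\|^2 .
\end{equation}

\emph{Step 3: fitting a contraction.} The left side of \eqref{eq:pd} is positive
definite, and it remains so for a sufficiently large finite $\Lambda$, which we now
fix. For each unit and each $j\ge1$, select a jet whose entries at $t_j$ vanish, and
add a small positive number to the value of the other jet at $t_j$. If this number is
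small enough, the form is still positive definite.

Define a vector-valued jet $u$ with one coordinate $(y-w)/\sqrt{1+\rho^2}$ for each
weighted unit. Extend it by $u(t_j+s)=u(t_j)+su'(t_j)$ for $j\ge1$ and $|s|\le h$. No
coordinate of $u(t_j)$ is zero, so for small $h$ the intervals are disjoint and no
coordinate changes sign on them. The jet of $|u|$ then has coordinates
$(y+w)/\sqrt{1+\rho^2}$. By the definition of $\nu$,
\[
\rho^2\big\|\mu|u|\big\|^2-\|\mu u\|^2=\Sigma .
\]
Consequently, for all $\alpha$ and $\beta$,
\[
\|\mu u\|^2+(r\bar\beta)^2\le\rho^2\big\|\mu|u|\big\|^2+(\bar\alpha+\bar\beta)^2 .
\]
Thus $(\rho\,\mu|u|,\ \bar\alpha+\bar\beta)\mapsto(\mu u,\ r\bar\beta)$ is a
well-defined linear contraction on a subspace. Extend it by zero on the orthogonal
complement to obtain $W$, and put $b=(u(0),0)-W(\rho|u(0)|,0)$.

For $x=t_j+s$ with $|s|\le h$, choose $\alpha_j=t_j$, $\beta_j=s$, and all other
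entries zero. Then $\mu u=u(x)-u(0)$, $\mu|u|=|u(x)|-|u(0)|$,
$\bar\alpha+\bar\beta=x$ and $\bar\beta=s$. Hence $(u(x),rs)$ solves \eqref{eq:real}.
By uniqueness, the function realized by $(W,b)$ satisfies $V(x)=rs$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We claim that for each $J\ge0$ there is a realizable $V_J$ with $m^J$ distinct zeros,
near each of which it is affine with slope $r^J$. Take $V_0(x)=x$. Given $V_J$, it
maps disjoint neighborhoods of these zeros affinely onto a common interval
$(-\delta,\delta)$. Let $V$ be the sawtooth of Lemma~\ref{lem:saw}, and choose $s>0$
with $st_m<\delta$. Then $V_{J+1}:=sV(V_J/s)$ has $m$ zeros of the required kind in
each neighborhood, and it is realizable by Lemma~\ref{lem:closure}.

Let $J$ be the largest integer with $a:=\rho r^J\ge\epsilon$. We have
$\log(1/r)\le49\nu^2\le196/\kappa$ and $\rho\ge0.9$. For $\kappa\ge\kappa_0$ and
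$\epsilon\le\frac12$, this gives $J\ge c\kappa\log(1/\epsilon)$. Since
$\log m\ge c\sqrt\kappa$, we obtain
\[
N:=m^J\ge\epsilon^{-c\kappa^{3/2}} .
\]
Take $\rho|V_J|$, and rescale it by Lemma~\ref{lem:closure} so that these $N$ zeros
lie in $(0,1)$. Lemma~\ref{lem:qp} then gives a problem that satisfies (a).

Choose disjoint intervals centered at the points $x_k$ on which $\phi=a|x-x_k|$. By
\eqref{eq:average}, the difference quotients of $F_\gamma$ over their left and right
halves tend to $-a$ and $a$ as $\gamma\to\infty$. For large $\gamma$, each interval
has oscillation larger than $\epsilon$. Part (b) follows from \eqref{eq:packing}.
\end{proof}

\begin{remark}
The dimension $d_y$ and the threshold on $\gamma$ in Theorem~\ref{thm:lower} depend
on $\kappa$ and $\epsilon$. They are very large, and we have not optimized them. The
theorem limits estimates that are uniform in $\gamma$ and $d_y$.
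\end{remark}

\section{Consequences for Penalty-Based Methods}\label{sec:conseq}

In the unconstrained theory, $\nabla F_\gamma$ approximates $\nabla\phi$ everywhere,
and the linear model of $F_\gamma$ is accurate over a distance that is independent of
$\gamma$. Under box constraints, both properties survive outside a small set whose
size does not depend on $d_y$. Write
$\mathcal N:=(M\kappa/\epsilon)^{C\kappa^{3/2}\log\kappa}$, with $C$ a sufficiently
large absolute constant.

\begin{corollary}\label{cor:upper}
Suppose the assumptions of Theorem~\ref{thm:upper} hold.
\begin{enumerate}[label=(\alph*)]
\item If $x$ is uniform on an axis-parallel unit cube in $\R^{d_x}$, then
\[
\Pr\big(\|\nabla F_\gamma(x)-\nabla\phi(x)\|_\infty>\epsilon\big)\le d_x\,\mathcal N/\gamma .
\]
\item If $x$ is uniform on a unit segment with direction $d$, and $h>0$, then
\[
\Pr\big(|F_\gamma(x+hd)-F_\gamma(x)-h\ip{\nabla F_\gamma(x)}d|>\epsilon h\big)\le h\,\mathcal N .
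\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) The function $\phi$ is locally Lipschitz, so it is differentiable almost
everywhere. On an axis-parallel unit segment, take the common refinement of the
partitions given by Theorem~\ref{thm:upper} for $F_\gamma$ and $\phi$ at tolerance
$\epsilon/4$. Suppose $|(\phi-F_\gamma)'|>\epsilon$ at an interior point of a piece.
The difference quotient of $\phi-F_\gamma$ across that piece then exceeds
$\epsilon/2$ in absolute value. By \eqref{eq:average}, the piece has length at most
$M^2\kappa/(\gamma\epsilon)$. Sum over the pieces, apply Fubini's theorem, and take a
union bound over the coordinates.

(b) The event can occur only if the step crosses the right endpoint of one of the
$N_\epsilon(F_\gamma)$ pieces. Each endpoint is crossed with probability at most $h$.
\end{proof}

\begin{corollary}\label{cor:lower}
For all sufficiently large $\kappa$ and all $\epsilon\in(0,\frac14]$, there is a
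problem with $d_x=1$ that satisfies Assumptions~\ref{ass:obj} and~\ref{ass:box} with
$M=3$ and has the following properties on $[0,1]$. The probability in
Corollary~\ref{cor:upper}(a) is at least $\epsilon^{-c\kappa^{3/2}}/\gamma$ for all
large $\gamma$. For each sufficiently small $h$, the probability in
Corollary~\ref{cor:upper}(b) is at least $h\,\epsilon^{-c\kappa^{3/2}}$ for all large
$\gamma$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with tolerance $2\epsilon\le\sqrt\epsilon$, so that
$a\ge2\epsilon$. For this problem,
$F_\gamma'=\nabla_xf+\gamma\nabla_{xy}g\,(y_{1/\gamma}-y_0)$. Both solution maps are
$\sqrt2\kappa$-Lipschitz by Lemma~\ref{lem:qp} and strong convexity, so $F_\gamma'$ is
$4\kappa\gamma$-Lipschitz. On at least one side of each $x_k$, the slope of $\phi$
differs from $F_\gamma'(x_k)$ by at least $2\epsilon$. For large $\gamma$, the error
therefore exceeds $\epsilon$ on $N$ disjoint intervals of length
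$\epsilon/(4\kappa\gamma)$.

For small $h$ and $x\in(x_k-h/2,x_k)$, we have
$\phi(x+h)-\phi(x)-h\phi'(x)\ge ah\ge2\epsilon h$. As $\gamma\to\infty$, we have
$F_\gamma\to\phi$ uniformly, and $F_\gamma'\to\phi'$ in measure by
Corollary~\ref{cor:upper}(a). The second probability is thus eventually at least
$Nh/4$. For large $\kappa$, the factors $\epsilon/(4\kappa)$ and $1/4$ are absorbed by
decreasing $c$.
\end{proof}

\begin{remark}
The direction in Corollary~\ref{cor:upper}(b) is fixed before the point is drawn,
whereas gradient descent chooses it afterwards. We therefore make no claim about the
iteration complexity of penalty-based gradient descent.
\end{remark}

\section{Conclusions}

Lower-level constraints destroy the $\Oc(1)$-smoothness of the penalty function, and
over general polyhedra even its kink count can grow linearly in $\gamma$. Over boxes
with sides of length at least one, and under Assumption~\ref{ass:obj}, the count is
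bounded by a power of $1/\epsilon$, uniformly in $\gamma$ and in the dimension. For
large $\kappa$, the best such power lies between $c\kappa^{3/2}$ and
$C\kappa^{3/2}\log\kappa$. We have not removed the logarithmic gap. It also remains
open whether a similar bound holds for boxes with arbitrarily short sides, or for the
positive semidefinite cone.

\end{document}
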